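# Occam Learning: exact learning curves for monotone priors on Boolean polynomials

Claude

*Autonomous unpublished manuscript*

In 1987 Blumer, Ehrenfeucht, Haussler and Warmuth turned Occam's razor into a theorem [2]: a rule with a short description can be learned from few examples. Their bound is one-sided, and it worsens as more accuracy is demanded. Is there an exact rate of exchange between bits of description and examples?

Chernowitz [1] supplies a macroscopic setting for this question. A learner sees a fraction of the truth table of a random Boolean map, and its *leverage* is the uncertainty cleared per bit received. That paper solves one family of simplicity priors, the mixtures of Reed–Muller codes, with exact answers. It explores Gibbs complexity priors on at most four input bits, and leaves noisy answers and universality as directions for further work.

Here we solve every prior on polynomials over $\mathbb F_2$ whose weight never falls when a monomial is deleted or traded for one of no greater degree. Answers may be exact or independently flipped. The argument rests on three ideas:

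1. Adding an input bit is a renormalization step, which can be applied to any prior.
2. This step raises the information received per question until a linear subspace prevents it. Nothing else can prevent it.
3. For the priors above, no subspace interferes before the truth has been learned.

The outcome, up to a vanishing fraction of the table and provided the table is large enough to supply that many questions, is

$$\text{Questions needed}=\frac{\text{Description length of the truth}}{\text{Capacity of one reply}}.$$

Before that point the learner's forecast of a fresh answer is asymptotically a fair coin. After it, the forecast is asymptotically correct.

## Summary of results

1. **Setup.** There are $Q=2^n$ questions, asked in random order without repetition. The truth $\psi$ is drawn from the learner's prior $p$. Each reply is flipped independently with a fixed probability $\varepsilon<\frac12$, and $c=1-h_2(\varepsilon)$. We let $n\to\infty$ at a fixed asked fraction $t$.

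2. **The doubling theorem (Theorem 1).** Take any independent signal $X$ and noise $N$ in $\mathbb F_2^k$. Repeatedly replace them by $(X,X+X')$ and $(N,N')$, where primes denote independent copies. The entropy of signal plus noise, per copy, converges to
$$\min_V\big[\dim V+H(X\bmod V)+H(N\bmod V)\big],$$
where $V$ runs over subspaces. The number of steps needed for a given error per coordinate does not depend on $k$, $X$ or $N$.

3. **Gibbs priors (Theorem 2).** Give each monomial a nonnegative energy that is a nondecreasing function of its degree. The Gibbs prior, viewed as a code, achieves capacity on every binary memoryless symmetric channel with finitely many outputs.

4. **The description-length law (Theorem 3).** For any sequence of priors that are monotone as above, suppose $-Q^{-1}\log_2p(\psi)$ has a limiting CDF $F$. With exact answers, the entropy of a fresh answer tends to $\gamma(t)=1-F(t)$ at continuity points $t\in(0,1)$. With or without noise, if $F(0)=0$ and $F$ is continuous at $ct$, the entropy cleared per bit of information about $\psi$ tends to
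$$\frac{ct+(1-ct)F(ct)}{\int_0^{ct}(1-F(s))\,ds}.$$

5. **Consequences.** For these priors and exact answers, Occam's razor holds with constant one (Corollary 2). For the Gibbs prior on the number of monomials, with exact answers, we find the asymptotically best choice of questions (Appendix A). Polar codes with a random frozen set achieve capacity in the sense of vanishing conditional entropy per bit (Appendix B).

All of these statements concern information. We give no efficient learning algorithm.

## 1. A small experiment

### 1.1 The protocol

Logarithms are base two, $h_2$ is the binary entropy, and bits and vectors are added modulo two. A question is a string $q=(b_1,\dots,b_n)$. Every map from questions to bits is a unique polynomial,
$$\phi(q)=\sum_{\mathcal B\subseteq[n]}\rho_{\mathcal B}\prod_{i\in\mathcal B}b_i .$$

The questions arrive in a uniformly random order $q_1,\dots,q_Q$, on which all entropies are conditioned. The replies are $a_i=\psi(q_i)+z_i$, with independent flips $z_i$ of probability $\varepsilon$. We track three quantities:
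$$G_\ell=H(a_1,\dots,a_\ell),\qquad I_\ell=G_\ell-\ell\,h_2(\varepsilon),\qquad T_\ell=\sum_qH\big(\psi(q)\mid a_1,\dots,a_\ell\big).$$
They are the expected surprisal, the information received about $\psi$, and the expected table entropy. The leverage of [1] is $(T_0-T_\ell)/G_\ell$ at $\varepsilon=0$.

The increments $I_{\ell+1}-I_\ell$ lie in $[0,c]$. They are nonincreasing, because the order is exchangeable and conditioning reduces entropy. Since they are bounded, asking each question independently with probability $t$ yields information $I_{\lfloor tQ\rfloor}+O(\sqrt Q)$. We use the two sampling rules interchangeably.

### 1.2 One more input bit

Let a map have weight proportional to $e^{-\beta|\rho|}$, where $|\rho|$ is its number of monomials and $\beta>0$. The coefficients are then independent, and each equals one with probability $\theta=1/(1+e^\beta)$. The prior holds $R=h_2(\theta)$ bits per question. So with exact answers, the entropy received is at most $\min(t,R)\,Q$.

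> **Example 1.** Take $\theta=0.11$, so that $R\approx0.500$, and ask each question with probability $\frac12$. With no input bits there is one question, and the learner receives $0.250$ bits on average.
>
> With one input bit the answers are $\rho_\emptyset$ and $\rho_\emptyset+\rho_{\{1\}}$. Their entropies are $0.500$ and $0.713$, and their joint entropy is $1.000$. Per table entry the learner now receives
> $$\tfrac12\cdot\tfrac14\,(0+0.500+0.713+1.000)=0.277\text{ bits}.$$
> The ceiling is $0.500$.

The same happens at every size. A polynomial with one more input bit $b$ is $\psi+b\,\psi'$, where $\psi'$ is an independent copy of $\psi$. Its truth table is $(\psi,\psi+\psi')$. We want to know where repeating this step leads. The obvious ceiling is not always the answer.

> **Example 2.** Let answers and coefficients have two bits. The first bit of a coefficient is fair, and the second is independent with entropy $0.2$. At $t=\frac12$ the obvious ceiling is $\min(2t,1.2)=1$.
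>
> But all the second bits can be disclosed for $0.2$ bits per table entry. After that, each answer carries at most one bit. So the true value is at most $0.2+t=0.7$.

Here we disclosed the truth modulo a subspace and paid full price inside the subspace. The next section shows that the best bound of this kind is always attained in the limit.

## 2. Doubling an arbitrary prior

### 2.1 Sources and cuts

A **source** is a random vector in a finite-dimensional space over $\mathbb F_2$, together with finite-valued side information. Independence and copying include the side information. *Every entropy is conditioned on the side information of all the sources involved.*

This lets one notation cover both noise and unasked questions. An unasked question is one whose noise bit is fair and is flagged as such.

For a subspace $V$, write $X/V$ for the coset containing $X$. Write $U_V$ for a uniform vector of $V$, independent of everything else. Then
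$$H(X+U_V)=\dim V+H(X/V).$$

Let $X$ and $N$ be independent sources in a space $E$ of dimension $k\ge1$, and put $Y=X+N$. Their **minimum cut** is
$$\Phi(X,N)=\min_{V\subseteq E}\big[\dim V+H(X/V)+H(N/V)\big].$$
Since $H(Y)\le\dim V+H(Y/V)$, we have $H(Y)\le\Phi(X,N)$.

Take an independent copy $(X',N')$ and put $Y'=X'+N'$. The **doubled** system in $E\times E$ is
$$X^+=(X,\,X+X'),\qquad N^+=(N,N'),\qquad Y^+=(Y,\,X+Y').$$
Let $Y_r$ be signal plus noise after $r$ doublings.

**Theorem 1.** *For every $\xi>0$ there is an $r^*$ such that, for all $k$, all independent sources $X,N$ in $\mathbb F_2^k$, and all $r\ge r^*$,*
$$\Phi(X,N)-\xi k\;\le\;2^{-r}H(Y_r)\;\le\;\Phi(X,N).$$

Similar minima over subgroups govern the capacity of group codes, where random codes attain them [3]. Here the transform is fixed. It is the butterfly underlying Reed–Muller and polar codes [4], with no selection of rows and no interleaver. The independence of $r^*$ from $k$ will be essential in Section 3.

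### 2.2 Bookkeeping with subspaces

Define the **defect** of a source along $V$ by
$$\Delta_X(V)=H(X+U_V)-H(X)=\dim V-H(X\mid X/V).$$
It is nonnegative and nondecreasing in $V$. A small defect means that $X$ is already nearly uniform along $V$.

For independent sources $A,B,C$, data processing gives $I(A;A+B+C)\le I(A;A+B)$. This is the Kaimanovich–Vershik inequality [5, 6]:
$$H(A+B+C)-H(B+C)\le H(A+B)-H(B).\tag{1}$$
Taking $(A,B,C)=(U_V,X,U_W)$, and then $(U_W,\,X+U_V,\,N)$, gives
$$\Delta_X(V+W)\le\Delta_X(V)+\Delta_X(W),\tag{2}$$
$$\Delta_{X+N}(W)-\Delta_{X+N}(V)\le\Delta_X(W)-\Delta_X(V)\qquad(V\subseteq W).\tag{3}$$

Now let $\mathbf V$ be a subspace of $E\times E$. Let $V_0$ be its projection on the first factor, and let $V_1=\{v:(0,v)\in\mathbf V\}$. Then $\dim\mathbf V=\dim V_0+\dim V_1$. Choose a linear map $\Lambda:E\to E$ such that $(v,\Lambda v)\in\mathbf V$ for all $v\in V_0$.

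The map $(a,b)\mapsto\big(a/V_0,\,(b+\Lambda a)/V_1\big)$ has kernel $\mathbf V$. So if $B$ is independent of $(A,A')$,
$$\begin{aligned}H\big((A,A'+B)/\mathbf V\big)&=H(A/V_0)+H\big((A'+\Lambda A+B)/V_1\,\big|\,A/V_0\big)\\&\ge H(A/V_0)+H(B/V_1).\end{aligned}\tag{4}$$

Applied to $X^+$ and to $N^+$, this shows that every cut of the doubled system costs at least $2\Phi(X,N)$. The cut $V\times V$, with $V$ optimal, costs exactly that. Applied to $Y^+$ with $\mathbf V=0$, it bounds $H(Y^+)$ from below. Thus
$$\Phi(X^+,N^+)=2\,\Phi(X,N),\qquad H(Y^+)\ge2H(Y).\tag{5}$$
The sequence $2^{-r}H(Y_r)$ is therefore nondecreasing and at most $\Phi(X,N)$. It remains to show that it cannot stall below that value.

### 2.3 What a sum can absorb

For random vectors $A,B$ in $\mathbb F_2^k$, taken independent, the Ruzsa distance is
$$\operatorname{dist}(A,B)=H(A+B)-\tfrac12H(A)-\tfrac12H(B).$$
It is nonnegative and satisfies the triangle inequality. We use the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [7]: *for all $A,B$ there is a subspace $V$ with*
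$$\operatorname{dist}(A,U_V)+\operatorname{dist}(B,U_V)\le11\operatorname{dist}(A,B).\tag{6}$$

**Lemma 1.** *For every $\delta>0$ there is an $\eta>0$ with the following property. If $A,B$ are independent sources in dimension at most $k$, and $H(A+B)-H(B)\le\eta k$, then some subspace $V$ has*
$$H(A/V)\le\delta k,\qquad\Delta_B(V)\le\delta k.$$

The proof combines known devices. Adding copies until the entropy saturates is used in Hochman's inverse theorem [8]. The extension of (6) to side information follows Abbe, Sandon, Shashkov and Viazovska [9, Corollary 5.5], who applied it to Reed–Muller codes. Cohen and Zakharov [10] prove related dimension-free statements about the entropy of a sum in a quotient.

*Proof.* Put $J=\lceil48/\delta\rceil$ and $\eta=\delta\,2^{-J-1}$. Let $D_j$ be the sum of $2^j$ independent copies of $A$. The entropies $H(D_j)$ are nondecreasing and lie in $[0,k]$. So some $j<J$ has $H(D_{j+1})-H(D_j)\le k/J$. Put $D=D_j$.

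Write $D^s$ for $D$ conditioned on the value $s$ of its side information. The increment just bounded equals the mean of $\operatorname{dist}(D^s,D^{s'})$ over independent $s,s'$. Fix $s_0$ with $\mathbb E_s\operatorname{dist}(D^s,D^{s_0})\le k/J$. At least one $s$ attains this bound, so (6) gives a subspace $V$ with $\operatorname{dist}(D^{s_0},U_V)\le11k/J$. By the triangle inequality,
$$\tfrac12\Delta_D(V)+\tfrac12H(D/V)=\mathbb E_s\operatorname{dist}(D^s,U_V)\le12k/J.$$
Hence $\Delta_D(V)$ and $H(D/V)$ are both at most $\delta k/2$. The first claim follows from $H(A/V)\le H(D/V)$.

By (1), each copy of $A$ added to $B$ raises the entropy by at most $\eta k$. One more use of (1) gives
$$H(B+U_V)\le H(B+D+U_V)\le H(B+D)+\Delta_D(V)\le H(B)+2^J\eta k+\tfrac12\delta k.$$
This is the second claim. ∎

### 2.4 When doubling stalls

A cut $V$ is tight when $Y$ is uniform along $V$ and $X/V$ can be recovered from $Y/V$. Indeed, by independence,
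$$\dim V+H(X/V)+H(N/V)-H(Y)=\Delta_Y(V)+H(X/V\mid Y/V).\tag{7}$$
As in Kneser's theorem on sumsets [11], the natural candidate is the largest subspace that leaves $Y$ nearly invariant. The following lemma is the main step in proving that this candidate works.

**Lemma 2.** *For every $\delta>0$ there is an $\eta=\eta(\delta)\in(0,\delta]$ with the following property. Suppose that*
$$H(Y^+)-2H(Y)\le\eta k,\qquad\Delta_{Y^+}(\mathbf V)\le2\eta k.$$
*Then some subspace $W\supseteq V_0+V_1$ of $E$ has*
$$\Delta_Y(W)\le\delta k,\qquad H(X/W\mid Y/V_0)\le\delta k.$$

*Proof.* Put $\alpha=\delta/6$. Choose $\eta$ so that $3\eta$ is at most $\alpha$ and at most the constant that Lemma 1 assigns to $\alpha$. Apply (4) to $Y^+=(Y,X+Y')$:
$$\Delta_{Y^+}(\mathbf V)+H(Y^+)-2H(Y)=\Delta_Y(V_0)+\Delta_Y(V_1)+\Gamma,$$
where
$$\Gamma=H\big((X+\Lambda Y+Y')/V_1\,\big|\,Y/V_0\big)-H(Y'/V_1).$$
The three terms on the right are nonnegative, so each is at most $3\eta k\le\alpha k$.

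*Step 1: recover a twisted signal.* Apply Lemma 1 in $E/V_1$. Take $B=Y'/V_1$, and take $A=(X+\Lambda Y)/V_1$ with $Y/V_0$ added to its side information. Then $H(A+B)-H(B)=\Gamma$. We obtain a subspace $V/V_1$, along which $B$ has defect $\Delta_Y(V)-\Delta_Y(V_1)$. Thus $V\supseteq V_1$ and
$$H\big((X+\Lambda Y)/V\,\big|\,Y/V_0\big)\le\alpha k,\qquad\Delta_Y(V)\le2\alpha k.\tag{8}$$

*Step 2: remove the twist.* Put $V'=V+\Lambda V_0$. The coset $\Lambda Y/V'$ is a function of $Y/V_0$, so (8) gives
$$H(X/V'\mid Y/V_0)\le\alpha k.\tag{9}$$

*Step 3: show that this enlargement has small defect.* Put $j=\dim V'-\dim V$. On each coset of $V_0$, the map $y\mapsto\Lambda y/V$ has fibres of size $2^{\dim V_0-j}$. Therefore
$$H(\Lambda Y/V\mid Y/V_0)\ge H(Y\mid Y/V_0)-\dim V_0+j=j-\Delta_Y(V_0)\ge j-\alpha k.$$
Since $\Lambda Y=X+(X+\Lambda Y)$, it follows from (8) that $H(X/V\mid Y/V_0)\ge j-2\alpha k$. Conditioning reduces entropy, so with (9),
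$$H(X/V\mid X/V')\ge H(X/V\mid Y/V_0)-H(X/V'\mid Y/V_0)\ge j-3\alpha k.$$
Equivalently, $\Delta_X(V')-\Delta_X(V)\le3\alpha k$. By (3) and (8), $\Delta_Y(V')\le5\alpha k$.

Finally put $W=V'+V_0$. Inequality (2) gives $\Delta_Y(W)\le6\alpha k$, and (9) gives the other claim. ∎

### 2.5 Finding a stalled step

*Proof of Theorem 1.* We need a step at which both the entropy and the size of the largest nearly invariant subspace barely change. We find it by the two-scale pigeonhole argument familiar from strong regularity lemmas.

Put $k_r=2^rk$, and define
$$y_r=\frac{H(Y_r)}{k_r},\qquad\kappa_r(\delta)=\max\Big\{\frac{\dim V}{k_r}:\Delta_{Y_r}(V)\le\delta k_r\Big\}.$$
Both lie in $[0,1]$, and $y_r$ is nondecreasing. With $\eta$ from Lemma 2, set
$$\zeta=\xi/4,\quad L=\lceil1/\zeta\rceil,\quad\delta_0=\zeta,\quad\delta_{i+1}=\eta(\delta_i),\quad r^*=L\lceil2/\delta_L\rceil.$$
These numbers depend on $\xi$ alone.

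Some $s\le r^*-L$ has $y_{s+L}-y_s\le\delta_L/2$. The numbers $\kappa_{s+i}(\delta_i)$, for $0\le i\le L$, cannot fall by more than $\zeta$ at every step. So for some $i<L$, with $r=s+i$,
$$\kappa_{r+1}(\delta_{i+1})\ge\kappa-\zeta,\qquad\text{where }\kappa=\kappa_r(\delta_i).$$
At this step we also have $H(Y_{r+1})-2H(Y_r)\le\delta_Lk_r\le\delta_{i+1}k_r$.

Let $\mathbf V$ attain $\kappa_{r+1}(\delta_{i+1})$, and apply Lemma 2 to system $r$ with $\delta=\delta_i$. The resulting $W$ has dimension at most $\kappa k_r$, by the definition of $\kappa$. So does its subspace $V_1$. Hence
$$\dim V_0=\dim\mathbf V-\dim V_1\ge(\kappa-2\zeta)k_r\ge\dim W-2\zeta k_r.$$
Writing $X_r$ for the signal of system $r$, we conclude that
$$\Delta_{Y_r}(V_0)\le\Delta_{Y_r}(W)\le\zeta k_r,$$
$$H(X_r/V_0\mid Y_r/V_0)\le H(X_r/W\mid Y_r/V_0)+2\zeta k_r\le3\zeta k_r.$$
By (7) and (5), $y_r\ge\Phi(X,N)/k-\xi$. Monotonicity extends this to every later step. ∎

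### 2.6 A universal limit

**Corollary 1.** *Start from any prior on maps with $Q_0$ questions and $m$-bit answers, and double it $r$ times, so that $Q=2^rQ_0$. With exact answers, as $r\to\infty$,*
$$\frac{G_{\lfloor tQ\rfloor}}Q\longrightarrow\frac1{Q_0}\min_V\big[H(\psi/V)+\mathbb E\dim(V|_{\mathcal S})\big].$$
*Here $\psi$ follows the starting prior and $V$ runs over subspaces of its truth tables. The set $\mathcal S$ contains each of the $Q_0$ questions independently with probability $t$, and $V|_{\mathcal S}$ is the restriction of $V$ to $\mathcal S$.*

*Proof.* Let $N$ be zero on $\mathcal S$ and uniform elsewhere, with side information $\mathcal S$. Then $\dim V+H(N/V)=H(N+U_V)=H(N)+\mathbb E\dim(V|_{\mathcal S})$. Apply Theorem 1 and subtract $H(N)$. ∎

The limit depends on the starting prior only through the entropies of its linear quotients. For $Q_0=1$ it is $\min_V[H(\psi/V)+t\dim V]$. So Example 1 does climb to $\min(t,R)$, and Example 2 climbs to $0.7$.

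## 3. Monomial cost as complexity prior

Call a prior **graded** if its coefficients are independent and
$$\Pr(\rho_{\mathcal B}=1)=\theta_{|\mathcal B|},\qquad\tfrac12\ge\theta_0\ge\theta_1\ge\dots\ge\theta_n\ge0.$$
These are the Gibbs priors in which a monomial of degree $d$ has energy $\beta_d$, with $0\le\beta_0\le\dots\le\beta_n\le\infty$. The **rate** of such a prior is
$$R=\frac{H(\psi)}Q=\frac1Q\sum_d\binom nd h_2(\theta_d).$$

Fix a source in $\mathbb F_2$ of entropy $1-C$, and let $N$ consist of $Q$ independent copies of it. Adding $N$ and revealing its side information is a binary memoryless symmetric channel of capacity $C$. Every such channel with finitely many outputs is equivalent to one of this form.

**Theorem 2.** *For each fixed channel of this form, uniformly over graded priors as $n\to\infty$,*
$$I(\psi;\psi+N)=\min(R,C)\,Q+o(Q).$$

When every $\theta_d$ is $0$ or $\frac12$, the prior is uniform on a Reed–Muller code and the result is known. Kudekar et al. [12] treated erasures, and Reeves and Pfister [13] treated symmetric channels. Abbe and Sandon [14] obtained vanishing block error, and Pfister [15] has a short proof. These arguments exploit linearity and affine symmetry. A general graded prior has neither. Theorem 1 will reduce the question to one about subspaces, where the symmetry can be restored.

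### 3.1 Two facts about Reed–Muller codes

Write $\mathrm{RM}_d$ for the space of maps of degree at most $d$, with $\mathrm{RM}_{-1}=0$. Put $R_d=\dim\mathrm{RM}_d/Q$.

The first fact is the theorem of [13]. *On a fixed binary memoryless symmetric channel of capacity $C\in(0,1)$, Reed–Muller codes of growing length, with rates converging to a limit below $C$, have vanishing bit-error probability under optimal decoding.*

By Fano's inequality, such a code transmits $R_dQ-o(Q)$ bits, and the same holds for its Reed–Muller subcodes. Consecutive rates differ by $O(n^{-1/2})$. So a code of rate at least $C$ has subcodes of rate arbitrarily close to $C$ from below, and it transmits $CQ-o(Q)$ bits. The transmitted information equals $\dim\mathrm{RM}_d+H(N/\mathrm{RM}_d)-H(N)$. Hence, uniformly in $d$,
$$H(N/\mathrm{RM}_d)=\big(1-\max(C,R_d)\big)Q+o(Q).\tag{10}$$
The cases $C=0$ and $C=1$ are immediate.

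The second fact is classical [16]. *The only subspaces of Boolean maps invariant under all invertible affine changes of the input are the spaces $\mathrm{RM}_d$.*

### 3.2 The cheapest cut

**Lemma 3.** *Uniformly over graded priors, $\Phi(\psi,N)\ge\big(1-C+\min(R,C)\big)Q-o(Q)$.*

*Proof.* Put $\theta_{-1}=\frac12$ and $\theta_{n+1}=0$. For $-1\le d\le n$ let $w_d=h_2(\theta_d)-h_2(\theta_{d+1})$. These weights are nonnegative and sum to one, and $\sum_dw_dR_d=R$.

Given $V$, choose monomials greedily in order of degree to form a basis modulo $V$. Exactly $\dim(\mathrm{RM}_d+V)-\dim V$ of them have degree at most $d$. Once all other coefficients are known, $\psi/V$ determines the chosen ones. Adding their entropies and summing by parts,
$$\dim V+H(\psi/V)\ge\sum_dw_d\dim(\mathrm{RM}_d+V).$$
So $\Phi(\psi,N)$ is at least the minimum of
$$\Psi(V)=\sum_dw_d\dim(\mathrm{RM}_d+V)+H(N/V).$$

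This function is affine invariant, although the prior need not be. It is also submodular:
$$\Psi(V+W)+\Psi(V\cap W)\le\Psi(V)+\Psi(W).$$
For the dimension terms, use $\mathrm{RM}_d+(V\cap W)\subseteq(\mathrm{RM}_d+V)\cap(\mathrm{RM}_d+W)$. For the entropy term, $N/(V\cap W)$ is equivalent to the pair $(N/V,N/W)$, and $N/(V+W)$ is a function of either member of the pair.

It follows that the sum of two minimizers is a minimizer. The sum of all minimizers is affine invariant, so it equals some $\mathrm{RM}_j$. By (10),
$$\begin{aligned}\frac{\Psi(\mathrm{RM}_j)}Q&=\sum_dw_d\max(R_d,R_j)+1-\max(C,R_j)+o(1)\\&\ge1+\max(R,R_j)-\max(C,R_j)+o(1)\\&\ge1+\min(R-C,0)+o(1).\qquad∎\end{aligned}$$

### 3.3 From the cut to the prior

*Proof of Theorem 2.* The information is at most the entropy $RQ$ and at most the total capacity $CQ$.

For the lower bound, fix $\xi>0$ and take $r=r^*$ from Theorem 1. Consider the graded prior on $n-r$ input bits with parameters $\theta'_d=\theta_{d+r}$. Its rate is $R+o(1)$, because the laws of $r+\operatorname{Bin}(n-r,\frac12)$ and $\operatorname{Bin}(n,\frac12)$ differ by $O(r/\sqrt n)$ in total variation.

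Double this prior $r$ times to obtain a random map $\tilde\psi$ on $n$ bits. Theorem 1 and Lemma 3 give
$$H(\tilde\psi+N)\ge\big(1-C+\min(R,C)-\xi\big)Q-o(Q).$$

The coefficients of $\tilde\psi$ are independent. A monomial with $d$ old variables and $e\le r$ new ones appears with probability $\theta_{d+r}\le\theta_{d+e}$. Adding an independent bit to its coefficient raises this probability to exactly $\theta_{d+e}$. So $\psi$ has the law of $\tilde\psi$ plus an independent map, and $H(\psi+N)\ge H(\tilde\psi+N)$.

Subtract $H(N)=(1-C)Q$ and let $\xi\to0$. ∎

When $\theta_d$ is constant, Theorem 2 follows directly from Theorem 1 with $k=1$, and no Reed–Muller theorem is needed.

## 4. Occam priors in the thermodynamic limit

Call $p$ an **Occam prior** if the weight of a polynomial never decreases under either of two moves:

- deleting a monomial;
- replacing a monomial by an absent one of no greater degree.

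No independence is assumed. The class contains the graded priors, the degree priors of [1], every prior that is a nonincreasing function of the number of monomials, and all mixtures of these. The **description length** of a map is $\mathrm{DL}(\phi)=-\log_2p(\phi)$.

### 4.1 Reduction to graded priors

The **type** of a polynomial is $x=(x_0,\dots,x_n)$, where $x_d$ counts its monomials of degree $d$. There are at most $(Q+1)^{n+1}$ types, so the type of $\psi$ has entropy $H(x)=O(n^2)$. Write $P_x$ for the law of $\psi$ given its type, and $D(\cdot\Vert\cdot)$ for relative entropy.

**Lemma 4.** *Each type $x$ has an associated graded prior $\pi_x$, of rate $R(x)$, such that under every Occam prior*
$$\mathbb E\,\big|\mathrm{DL}(\psi)-R(x)Q\big|=O(n^2),\qquad\mathbb E\,D(P_x\Vert\pi_x)=O(n^2).$$

*Proof.* Trades within one degree are reversible, so the weight depends only on the type.

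Next, type $x'$ has at least the per-map weight of type $x$ whenever
$$\sum_{d\ge j}x'_d\le\sum_{d\ge j}x_d\qquad\text{for all }j.\tag{11}$$
To see this, let $j$ be the largest degree at which the types differ, so that $x_j>x'_j$. If some $i$ has $x_i<x'_i$, take the largest such $i$ and move a monomial from degree $j$ to degree $i$. Otherwise delete a monomial of degree $j$. Either move preserves (11) and brings $x$ closer to $x'$.

Now take the least concave majorant of the points
$$\Big(\sum_{i\le d}\binom ni,\ \sum_{i\le d}x_i\Big),\qquad-1\le d\le n.$$
Let $s_d$ be its slope over the interval belonging to degree $d$. Define $\pi_x$ by $\theta_d=\min(s_d,\frac12)$.

On a maximal run of degrees with common slope $s$, the majorant meets the points at both ends. So a map of type $x$ contains exactly a fraction $s$ of the monomials in that run. Each coefficient in the run contributes on average $h_2(s)$ to $-\log_2\pi_x$ if $s\le\frac12$, and one bit otherwise. Therefore
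$$\pi_x(\phi)=2^{-R(x)Q}\qquad\text{for every }\phi\text{ of type }x.\tag{12}$$

The majorant lies above the points and has the same final height. So $x'_d=\lfloor\theta_d\binom nd\rfloor$ satisfies (11). By Stirling's formula, there are $2^{R(x)Q-O(n^2)}$ maps of type $x'$. Each weighs at least as much as a map of type $x$, and the total weight is at most one. Hence
$$\mathrm{DL}(\psi)\ge R(x)Q-O(n^2).\tag{13}$$

By (12), $D(P_x\Vert\pi_x)=R(x)Q-H(P_x)$. Averaging gives
$$\mathbb E\big[\mathrm{DL}(\psi)-R(x)Q\big]+\mathbb E\,D(P_x\Vert\pi_x)=H(x)=O(n^2).$$
Both claims now follow from (13) and the nonnegativity of relative entropy. ∎

Let $I^x_\ell$ be the information received when the prior is $P_x$. We compare it with $\pi_x$ using Marton's inequality [17]. *If $\pi$ is a product law on $Q$ bits, any law $P$ can be coupled with it so that the expected number of differing bits is at most $\sqrt{Q\,D(P\Vert\pi)}$.*

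Apply this to the coefficient vectors. Their difference has entropy at most
$$Q\,h_2\Big(\min\Big\{\tfrac12,\sqrt{D(P_x\Vert\pi_x)/Q}\Big\}\Big),$$
whose mean over $x$ is $o(Q)$. Use the same question order and the same flips for both maps. Each string of replies is then determined by the other string and the difference vector. So their entropies differ by at most the displayed amount.

Asking with probability $t$ and flipping with probability $\varepsilon$ is a channel of capacity $ct$. Theorem 2, applied to $\pi_x$, now gives
$$\mathbb E\,\Big|\frac{I_\ell^x}Q-\min\big(ct,R(x)\big)\Big|\longrightarrow0\qquad\text{whenever }\ell/Q\to t.\tag{14}$$

### 4.2 The macroscopic curve

Let $\mu$ be the learner's posterior probability that $\psi(q_{\ell+1})=1$, after $\ell$ replies.

**Theorem 3.** *Take a sequence of Occam priors for which $\mathrm{DL}(\psi)/Q$ converges in distribution, with limiting CDF $F$. Fix $0\le\varepsilon<\frac12$ and $0<t<1$, and let $\ell/Q\to t$. Then*
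$$\frac{I_\ell}Q\longrightarrow\int_0^{ct}\big(1-F(s)\big)\,ds.\tag{15}$$
*If $F$ is continuous at $ct$, then $\mu-\hat\mu\to0$ in probability, where*
$$\hat\mu=\begin{cases}\frac12,&\mathrm{DL}(\psi)>ctQ,\\ \psi(q_{\ell+1}),&\mathrm{DL}(\psi)\le ctQ,\end{cases}\tag{16}$$
*and*
$$\frac{T_\ell}Q\longrightarrow(1-ct)\big(1-F(ct)\big).\tag{17}$$
*If in addition $F(0)=0$, then*
$$\frac{T_0-T_\ell}{I_\ell}\longrightarrow\frac{ct+(1-ct)F(ct)}{\int_0^{ct}(1-F(s))\,ds}.\tag{18}$$

By Lemma 4, every sequence of Occam priors has a subsequence along which such an $F$ exists.

*Proof.* **The information.** Lemma 4 shows that $R(x)$ also has limiting CDF $F$. Since the type is a function of $\psi$,
$$I_\ell-\mathbb E I_\ell^x=I(x;a_1,\dots,a_\ell)=O(n^2).$$
So (14) gives (15).

**The increment.** Write $i_\ell=I_{\ell+1}-I_\ell$, and define $i_\ell^x$ in the same way. By concavity, each increment lies between the average increments over the preceding and following $\lfloor\delta Q\rfloor$ questions. Apply (14) and (15) to these averages, and then let $\delta\to0$. Since $F$ is continuous at $ct$,
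$$i_\ell\to c\big(1-F(ct)\big),\qquad i_\ell^x-c\,\mathbf 1[R(x)>ct]\to0\ \text{ in probability}.\tag{19}$$

**The forecast.** Let $\mu^x$ be the forecast of a learner who is also told the type. Then
$$i_\ell^x=\mathbb E\big[h_2\big(\varepsilon+(1-2\varepsilon)\mu^x\big)\,\big|\,x\big]-h_2(\varepsilon).$$
The function of $\mu^x$ being averaged is continuous. It is maximal only at $\frac12$ and minimal only at $0$ and $1$. By (19), $\mu^x$ therefore approaches $\frac12$ in probability on $\{R(x)>ct\}$, and $\mu^x(1-\mu^x)$ approaches zero on the complement. On the complement $\mu^x$ approaches the true value, because
$$\mathbb E\big[\,|\mu^x-\psi(q_{\ell+1})|\,\big|\,x\big]=2\,\mathbb E\big[\mu^x(1-\mu^x)\,\big|\,x\big].$$

Also by (19),
$$I(x;a_{\ell+1}\mid a_1,\dots,a_\ell)=i_\ell-\mathbb E\,i_\ell^x\longrightarrow0.$$
Pinsker's inequality gives $(1-2\varepsilon)^2\,\mathbb E(\mu-\mu^x)^2\to0$. By Lemma 4 and continuity at $ct$, the events $R(x)>ct$ and $\mathrm{DL}(\psi)>ctQ$ differ with vanishing probability. This proves (16).

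**The table.** By (16), the mean entropy of an unasked value tends to $1-F(ct)$. By exchangeability, the mean entropy of an asked value is
$$H\big(\psi(q_\ell)\mid a_1,\dots,a_{\ell-1}\big)-i_{\ell-1}\longrightarrow(1-c)\big(1-F(ct)\big).$$
Weighting these by $1-t$ and $t$ gives (17).

Finally, $T_\ell\le T_0\le Q$. If $F(0)=0$, letting $t$ decrease to zero through continuity points shows that $T_0/Q\to1$. This gives (18). ∎

At $\varepsilon=0$, formula (18) has the form found in [1] for mixtures of Reed–Muller codes. There $F$ was an ingredient in the construction of the prior. Theorem 3 shows that the same law governs the whole Occam class, and it identifies $F$ as the distribution of description length.

> **Example 3.** For the Gibbs prior $p\propto e^{-\beta|\rho|}$, the law of large numbers makes $F$ a step at $R=h_2\big(1/(1+e^\beta)\big)$. With exact answers, the leverage tends to $1$ for $t<R$ and to $1/R$ for $t>R$. A single fixed temperature thus produces a transition at a macroscopic time. With noise the transition moves to $R/c$, provided this is below one.

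> **Example 4.** Choose the number of monomials uniformly from $\{0,\dots,Q/2\}$, and then choose the monomials uniformly. This is an Occam prior. With exact answers its profile is the continuous curve $\gamma(t)=1-2h_2^{-1}(t)$, where $h_2^{-1}$ takes values in $[0,\frac12]$.

A jump such as (16) is called an all-or-nothing transition. Such transitions are known for sparse inference from independent random measurements [18, 19]. In our setting the measurements are rows of one fixed triangular matrix.

### 4.3 The razor

With exact answers the learner need not average over its posterior. Any consistent map that is at least as simple as the truth will do.

**Corollary 2.** *Take any sequence of Occam priors, exact answers, and fixed $0<\delta<t\le1$. With probability tending to one, the following implication holds. If $\mathrm{DL}(\psi)\le(t-\delta)Q$, then every $\phi$ that fits the first $\lfloor tQ\rfloor$ answers and has $\mathrm{DL}(\phi)\le\mathrm{DL}(\psi)$ differs from $\psi$ on fewer than $\delta Q$ questions.*

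*Proof.* Pause after $\ell=\lfloor(t-\delta/2)Q\rfloor$ answers. By Lemma 4 it suffices to work on the event $R(x)\le t-\delta/2$.

Given the type and the answers, the entropy of $\psi$ is at most $R(x)Q-I_\ell^x$. By (14), its mean on our event is $o(Q)$. The type costs a further $O(n^2)$ bits. By Markov's inequality, outside an event of vanishing probability the posterior weight of $\psi$ is at least $2^{-o(Q)}$. So at most $2^{o(Q)}$ consistent maps are as probable as $\psi$.

Any of these maps that errs on $\delta Q$ questions survives the remaining questions with probability at most $(1-\delta)^{\delta Q/2-1}$. A union bound finishes the proof. ∎

The classical bound [2] asks for a number of examples of order $\mathrm{DL}/\delta$ to reach error $\delta$. It holds for every target, whereas Corollary 2 concerns a target drawn from the prior. For such a target the factor $1/\delta$ disappears, and (16) shows that the remaining constant is optimal.

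## 5. Discussion and next steps

### 5.1 Two prices for a noisy answer

As [1] points out, a noisy reply can be priced by its surprisal or by how far it moves the posterior. Formula (18) uses the second price, since $I_\ell$ is the expected relative entropy of the posterior from the prior. With that price, noise only rescales time from $t$ to $ct$. With the surprisal price, the denominator of (18) gains the term $t\,h_2(\varepsilon)$.

### 5.2 Other notions of simplicity

Counting monomials measures the size of a depth-two XOR-of-ANDs circuit without negations. The Gibbs ensembles of [1] use minimum and-inverter circuit size instead. That size is $O(Q/n)$ for every map [20]. At a fixed temperature, the ensemble based on that size alone therefore has entropy $Q-o(Q)$ and limiting leverage one. We do not determine its curve at temperatures that vary with $n$, nor the curve of the uniform prior on a class of circuit complexity.

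### 5.3 Speed and computation

The bound on $r^*$ from our proof is of tower type in $1/\xi$, so it says nothing useful at small $n$. The true rate of convergence remains to be found. We also leave open whether an algorithm running in time polynomial in $Q$ can learn the Gibbs prior of Example 3 for every $t>R$.

## Appendices

## A. When the learner picks the questions

For its small Gibbs ensembles, [1] finds numerically that the best adaptive schedule does no better than the best fixed one. For the monomial Gibbs prior, this holds in the limit.

**Corollary 3.** *Take the prior of Example 3, with fixed $\beta>0$ and exact answers. The least expected table entropy attainable with $\lfloor tQ\rfloor$ questions is*
$$\max(0,\,1-t/R)\,Q+o(Q),$$
*whether the questions are chosen adaptively or fixed in advance.*

*Proof.* Take any strategy, with its internal randomness fixed. Let $a$ be its string of answers and $T$ its expected table entropy. Let $\mathcal S$ be an independent uniform set of $\lfloor RQ\rfloor$ questions. By Theorem 2,
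$$tQ\ge I(\psi;a)\ge\mathbb E_{\mathcal S}\Big[H\big(\psi(\mathcal S)\big)-\sum_{q\in\mathcal S}H\big(\psi(q)\mid a\big)\Big]\ge RQ-RT-o(Q).$$
This is the lower bound on $T$.

For the construction, fix $r$ and $0<\delta<1-R$. Split off $r$ input bits, and read their values as a set $u\subseteq[r]$. Then
$$\psi(q,u)=\sum_{v\subseteq u}\psi_v(q),$$
where the $\psi_v$ are independent Gibbs polynomials on $n-r$ bits. By (17) and averaging, some fixed set $\mathcal S'$ of density at most $R+\delta$ leaves each $\psi_v$ with expected table entropy $o(Q)$.

Ask $\mathcal S'$ in each of the first $j$ blocks $u$, in numerical order. These sets $u$ form a family closed under taking subsets. So the answers reveal $\psi_v(\mathcal S')$ for every $v$ in the family, and the table entropy of those blocks falls to $o(Q)$.

We have cleared a fraction $j2^{-r}$ of the table with at most $(R+\delta)j2^{-r}Q$ questions. Take the largest $j\le2^r$ that the budget allows. Then let $r$ grow and $\delta$ shrink. ∎

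## B. Freezing at random

A polar code sets a carefully chosen collection of coefficients to zero [4]. For optimal decoding, in the following weak sense, the choice can be made at random.

**Corollary 4.** *Freeze each coefficient to zero independently with probability $t$. Send a uniform word of the resulting code through a fixed channel of capacity $C$, of the form in Section 3. The entropy of the word given the output, averaged over frozen sets, is*
$$\max(0,\,1-t-C)\,Q+o(Q).$$
*In particular it is $o(Q)$ whenever the design rate $1-t$ is at most $C$.*

*Proof.* Let $Z$ be the butterfly taking coefficients to truth tables. It is its own inverse. With frozen set $\mathcal S$, the syndrome of the noise is $(ZN)_{\mathcal S}$, and the entropy in question is $H(N)-H\big((ZN)_{\mathcal S}\big)$.

The vector $ZN$ is the $n$-fold doubling of one noise bit. Apply Theorem 1 with $k=1$, taking that bit as the signal. As the noise, take a flagged bit that is zero with probability $t$ and fair otherwise. This gives $H\big((ZN)_{\mathcal S}\big)=\min(1-C,t)\,Q+o(Q)$. ∎
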